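\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Solv}{\mathcal R}
\newcommand{\PG}{(\mathcal P_G)}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\B}{\mathrm B}
\newcommand{\TS}{\mathrm T(S;\bar x)}
\newcommand{\IS}{\mathrm I(S;\bar x)}
\newcommand{\IwS}{\mathrm{I_w}(S;\bar x)}
\newcommand{\NS}{\mathrm N(S;\bar x)}
\newcommand{\inc}{\mathrm{inc}_C(G;S;\bar x)}
\newcommand{\Df}{\mathrm Df(\bar x)}
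\newcommand{\DB}[1]{\mathrm D_Bf(\bar x;#1)}

\begin{document}

\title{On efficiency conditions for vector optimization problems
with set-valued inclusion constraints: a one-step approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short proofs are given of Uderzo's necessary conditions for weak efficiency
in robust vector optimization. The known proofs draw an error bound from the
metric increase property through Ekeland's variational principle or one of
its consequences. It is shown here that a single application of that
property, with a suitable radius, already produces a feasible point. The
efficiency conditions then follow by taking limits of difference quotients
and separating convex sets. Completeness of the spaces and semicontinuity of
the constraint mapping are not needed. The multiplier rule is obtained with
exact multipliers and without its interiority assumption.
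\end{abstract}

\noindent\textbf{Keywords:} Robust vector optimization; set-valued inclusion;
metric increase; error bound; weak efficiency; multiplier rule.

\section{Introduction}

Let $\X$, $\Y$, $\Z$ be real normed spaces, let $K\subsetneq\Y$ be a convex
cone with $\inte K\ne\varnothing$, and let $C\subseteq\Z$ be a closed convex
cone. Both cones contain the origin. Given $S\subseteq\X$, $f:\X\to\Y$ and a
mapping $G:\X\rightrightarrows\Z$ with nonempty values, the problem under
study is
\[
  \mathrm{Min}_K\,f(x)\quad\text{over}\quad
  \Solv=\{x\in S:\ G(x)\subseteq C\}. \tag*{$\PG$}
\]
A point $\bar x\in\Solv$ is a local weakly efficient (w-eff.) solution if
$f(x)-f(\bar x)\notin-\inte K$ for all $x\in\Solv$ near $\bar x$. Such
problems come from robust optimization \cite{BN98}. Requiring an uncertain
constraint $g(\omega,x)\in C$ to hold in every scenario $\omega\in\Omega$
amounts to taking $G(x)=g(\Omega,x)$.

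First-order conditions for $\PG$ were established by Uderzo \cite{U21}, with
the metric $C$-increase of $G$, introduced in \cite{U19}, as a constraint
qualification. The main result of \cite{U21} is taken here to be the
Euler--Lagrange condition of Theorem 4.3, together with the multiplier rule
that refines it, Theorem 4.4. The other two theorems of that paper, 3.8 and
3.9, give conditions of penalty type. All four are proved below.

They all depend on the error bound
\begin{equation}\label{eq:eb}
  \dist(x,\Solv)\le\frac{\nu(x)}{\alpha-1},\qquad\text{where }
  \nu(x)=\sup_{z\in G(x)}\dist(z,C),
\end{equation}
valid for $x\in S$ near $\bar x$, with $\alpha>1$ a rate of metric increase.
Every earlier proof of such a bound known to the present author rests on a
variational principle. Ekeland's principle is used in \cite{U19,U18}, the
strong slope criterion of Az\'e and Corvellec \cite{AC14} in \cite{U21}, and
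a Caristi-type condition, for a pointwise variant of the property, in
\cite{U24}. These arguments need a complete space and a lower semicontinuous
$\nu$. To pass from \eqref{eq:eb} to efficiency conditions, \cite{U21} then
calls on Ye's penalization principle \cite{Ye12}, a smooth variational
description of upper subgradients, the tangential approximation theorem of
\cite{U22}, and the calculus of dual cones.

The simplification lies in the choice of a radius. In
\cite[Proposition 3.7]{U21}, metric increase is applied with radii so small
that the new point is still infeasible, which gives a slope estimate. If the
radius $\nu(x)/(\alpha-1)$ is used instead, two equal enlargements cancel and
the new point is feasible. The cancellation is the classical one of
R{\aa}dstr\"om \cite{Ra52}. Its closest earlier use appears to be
\cite[Proposition 2.16]{U18}, where it is applied at the origin to
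characterize metrically increasing fans; see also \cite[Lemma 2.2]{U19}.
Deriving multipliers from an error bound through an exact penalty is a
classical idea as well \cite{Io79,Cl83,Bu91}. Here it is carried out directly
on difference quotients. As a result, none of the tools listed in the previous
paragraph is needed. Apart from elementary facts on convex sets and functions,
the only result used without proof is the Hahn--Banach separation theorem.

Section \ref{s:tools} proves the error bound and restates it in terms of
directions. Section \ref{s:pen} derives Theorems 3.8 and 3.9 of \cite{U21}.
Section \ref{s:tan}, which is independent of Section \ref{s:pen}, derives
Theorems 4.3 and 4.4 and Corollary 4.5.

As for notation, $\B(x,r)$ is a closed ball, $\mathbb B$ is the closed unit
ball, $\B(A,r)=\{z:\dist(z,A)\le r\}$, and
$\exc(A,E)=\sup_{a\in A}\dist(a,E)$. Thus
$\nu(x)=\exc(G(x),C)\in[0,+\infty]$. For a cone $Q$, the set $Q^\oplus$
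consists of the continuous linear functionals that are nonnegative on $Q$,
and $Q^\ominus=-Q^\oplus$. For a set-valued mapping $H$, put
$H^{+1}(C)=\{v:H(v)\subseteq C\}$. The adjoint of a bounded linear operator
$\Lambda$ is $\Lambda^*$.

\section{Basic tools and the error bound}\label{s:tools}

Three cones of directions at $\bar x\in S$ will be used. A vector $v$ belongs
to $\IS$ if $\bar x+tv\in S$ for all small $t>0$. It belongs to $\IwS$ if
$\bar x+t_nv\in S$ for some $t_n\downarrow0$. It belongs to $\TS$ if
$\bar x+t_nv_n\in S$ for some $t_n\downarrow0$ and $v_n\to v$. The set $S$ is
locally convex around $\bar x$ if $S\cap\B(\bar x,r)$ is convex for some
$r>0$. In that case $\IS$ and its closure $\TS$ are convex, and the normal
cone is $\NS=\TS^\ominus$.

Put
\[
  W=\Y\setminus(-\inte K).
\]
This is a closed cone containing $0$. Since $\inte K+K\subseteq\inte K$, it
satisfies $W+K\subseteq W$.

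\begin{remark}\label{r:sep}
The separation theorem will be used in the following standard forms.

(i) If $z\notin C$, there is $z^*\in C^\ominus$ with $\|z^*\|=1$ and
$\langle z^*,z\rangle>0$.

(ii) Let $M$ and $U$ be disjoint nonempty convex sets in a normed space, with
$U$ open and $tU=U$ for all $t>0$. Then some continuous linear functional is
nonnegative on $M$ and negative on $U$.

(iii) If $E\subseteq W$ and $E+K$ is convex, some
$y^*\in K^\oplus\setminus\{0\}$ is nonnegative on $E$. Indeed, apply (ii) to
$M=E+K$ and $U=-\inte K$, replacing $E$ by $\{0\}$ if it is empty. A
functional that is positive on $\inte K$ belongs to $K^\oplus\setminus\{0\}$.
\end{remark}

\begin{definition}[Metric $C$-increase, {\cite[Definition 3.6]{U21}}]
The mapping $G$ is \emph{metrically $C$-increasing} around $\bar x$, relative
to $S$, if for some $\alpha>1$ and $\delta>0$ the following holds. For every
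$x\in S\cap\B(\bar x,\delta)$ and $r\in(0,\delta)$ there is
$u\in S\cap\B(x,r)$ with
\begin{equation}\label{eq:inc}
  \B(G(u),\alpha r)\subseteq\B(G(x)+C,r).
\end{equation}
The supremum of the admissible $\alpha$ is denoted by $\inc$.
\end{definition}

Decreasing $\alpha$ preserves \eqref{eq:inc}, so every $\alpha\in(1,\inc)$ is
admissible.

\begin{lemma}[Feasibility in one step]\label{l:step}
Let $G$ be metrically $C$-increasing around $\bar x\in\Solv$, relative to
$S$, with constants $\alpha$ and $\delta$. Then for every
$x\in S\cap\B(\bar x,\delta)$ there is $u\in\Solv$ with
$\|u-x\|\le\nu(x)/(\alpha-1)$.
\end{lemma}

\begin{proof}
Put $r=\nu(x)/(\alpha-1)$. If $r=0$, take $u=x$. If $r\ge\delta$, take
$u=\bar x$. Otherwise take $u\in S\cap\B(x,r)$ as in \eqref{eq:inc}. Every
point of $G(x)+C$ is within distance $\nu(x)=(\alpha-1)r$ of $C$, so
\[
  \B(G(u),\alpha r)\subseteq\B(G(x)+C,r)\subseteq\B(C,\alpha r).
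\]
Suppose that $z\in G(u)\setminus C$, and take $z^*$ as in Remark
\ref{r:sep}(i). The supremum of $z^*$ over $\B(z,\alpha r)$ is
$\langle z^*,z\rangle+\alpha r>\alpha r$, whereas $z^*\le\alpha r$ on
$\B(C,\alpha r)$. This contradicts the inclusion. Hence $G(u)\subseteq C$.
\end{proof}

From now on the following is assumed.
\begin{itemize}
\item[(A)] The point $\bar x$ is a local w-eff.\ solution to $\PG$, the
mapping $G$ is metrically $C$-increasing around $\bar x$, relative to $S$,
and $\alpha$ is any number in $(1,\inc)$.
\end{itemize}
Given a sequence $t_n\downarrow0$, write
$\Delta_n(w)=[f(\bar x+t_nw)-f(\bar x)]/t_n$.

\begin{lemma}[Correction of directions]\label{l:dir}
Assume {\rm(A)}. Let $t_n\downarrow0$, $v_n\to v$ and $a\in\R$ satisfy
\[
  x_n:=\bar x+t_nv_n\in S,\qquad \limsup_{n\to\infty}\frac{\nu(x_n)}{t_n}\le a.
\]
Then there are vectors $w_n$ and numbers $s_n\to a/(\alpha-1)$ such that, for
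all large $n$,
\[
  \|w_n-v\|\le s_n\qquad\text{and}\qquad\Delta_n(w_n)\in W.
\]
\end{lemma}

\begin{proof}
For large $n$, Lemma \ref{l:step} applied to $x_n$ gives a point
$\bar x+t_nw_n\in\Solv$ with
\[
  \|w_n-v\|\le s_n:=\|v_n-v\|+\frac{\max\{a,\nu(x_n)/t_n\}}{\alpha-1}.
\]
Here $s_n\to a/(\alpha-1)$, so $(w_n)$ is bounded and these feasible points
converge to $\bar x$. Weak efficiency gives $\Delta_n(w_n)\in W$ for large
$n$.
\end{proof}

\section{Efficiency conditions via penalization}\label{s:pen}

The mapping $f$ is \emph{$K$-Lipschitz} near $\bar x$, with constant
$\ell_f>0$ and vector $e\in\inte K$, if
\[
  f(x_1)+\ell_f\|x_1-x_2\|e\in f(x_2)+K
\]
for all $x_1,x_2$ near $\bar x$. One-sided directional derivatives are written
$f'(\bar x;v)$. The Fr\'echet upper subdifferential
$\widehat\partial^+\nu(\bar x)$ is the set of $x^*\in\X^*$ such that
\[
  \nu(x)\le\nu(\bar x)+\langle x^*,x-\bar x\rangle+o(\|x-\bar x\|).
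\]
A positively homogeneous $h:\X\to\Y$ is \emph{$K$-sublinear} if
$h(v)+h(w)\in h(v+w)+K$ for all $v,w$. Then $h(D)+K$ is convex for every
convex set $D$. Finally, $G$ is \emph{$C$-bounded} around $\bar x$ if
$G(x)\setminus C$ is bounded for each $x$ near $\bar x$, and it is
\emph{$C$-concave} if
\[
  G(tx_1+(1-t)x_2)\subseteq tG(x_1)+(1-t)G(x_2)+C
\]
for all $x_1,x_2\in\X$ and $t\in(0,1)$.

\begin{theorem}[Conditions of penalty type]\label{t:pen}
Assume {\rm(A)}. Let $f$ be directionally differentiable at $\bar x$ and
$K$-Lipschitz near $\bar x$, with constant $\ell_f$ and vector $e$, and let
$\ell\ge\ell_f$. Then, for every $x^*\in\widehat\partial^+\nu(\bar x)$,
\begin{equation}\label{eq:pen1}
  f'(\bar x;v)+\frac{\ell}{\alpha-1}\langle x^*,v\rangle e\notin-\inte K,
  \qquad\forall v\in\IS.
\end{equation}
Suppose further that:
\begin{itemize}
\item[(i)] $S$ is locally convex around $\bar x$;
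\item[(ii)] $f'(\bar x;\cdot)$ is $K$-sublinear;
\item[(iii)] $G$ is $C$-concave, and $C$-bounded around $\bar x$.
\end{itemize}
Then, whether or not $\widehat\partial^+\nu(\bar x)$ is empty, there is
$y^*\in K^\oplus\setminus\{0\}$ with
\begin{equation}\label{eq:pen2}
  \Big\langle y^*,\,f'(\bar x;v)+\frac{\ell}{\alpha-1}\nu'(\bar x;v)e
  \Big\rangle\ge0,\qquad\forall v\in\IS.
\end{equation}
\end{theorem}

\begin{proof}
Let $v\in\IS$ and let $a$ be a real number with
$a\ge\limsup_{t\downarrow0}\nu(\bar x+tv)/t$. Apply Lemma \ref{l:dir} with
$v_n=v$. For large $n$, the $K$-Lipschitz property at the points
$\bar x+t_nv$ and $\bar x+t_nw_n$ gives
\[
  \Delta_n(v)+\ell s_ne\in\Delta_n(w_n)+K\subseteq W.
\]
Since $W$ is closed,
\begin{equation}\label{eq:pen0}
  f'(\bar x;v)+\frac{\ell a}{\alpha-1}\,e\in W.
\end{equation}
As $\nu(\bar x)=0$, one may take $a=\langle x^*,v\rangle$. This proves
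\eqref{eq:pen1}.

Now assume (i)--(iii). The function $\dist(\cdot,C)$ is sublinear and vanishes
on $C$, so $C$-concavity of $G$ makes $\nu$ convex. By $C$-boundedness, $\nu$
is finite near $\bar x$. Hence $\nu'(\bar x;\cdot)$ exists and is finite and
sublinear, and
\[
  h=f'(\bar x;\cdot)+\frac{\ell}{\alpha-1}\nu'(\bar x;\cdot)e
\]
is $K$-sublinear. Thus $h(\IS)+K$ is convex. Taking $a=\nu'(\bar x;v)$ in
\eqref{eq:pen0} shows that $h(\IS)\subseteq W$, and Remark \ref{r:sep}(iii)
gives \eqref{eq:pen2}.
\end{proof}

\begin{remark}
Conditions \eqref{eq:pen1} and \eqref{eq:pen2} are the conclusions of
Theorems 3.8 and 3.9 of \cite{U21}, whose semicontinuity hypotheses on $G$
have been dropped. In the arXiv text, the statement of Theorem 3.8 has
$\inte K$ where its proof has $-\inte K$. The latter sign is the correct one.
To see this, take $S=K=C=[0,+\infty)\subset\R$, $f(x)=x$, $G(x)=\{1+x\}$ and
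$\bar x=0$. All the hypotheses hold, $\nu$ vanishes near $0$, and
$f'(0;1)=1\in\inte K$.
\end{remark}

\section{Efficiency conditions via outer prederivatives}\label{s:tan}

\begin{definition}[Outer prederivative, \cite{Io81}]
A positively homogeneous mapping $H:\X\rightrightarrows\Z$ is an \emph{outer
prederivative} of $G$ at $\bar x$ if, for each $\epsilon>0$, all $x$ close
enough to $\bar x$ satisfy
\[
  G(x)\subseteq G(\bar x)+H(x-\bar x)+\epsilon\|x-\bar x\|\mathbb B.
\]
\end{definition}

Let $t_n\downarrow0$ and $v_n\to v$. Since $G(\bar x)\subseteq C$, this
inclusion gives
$\nu(\bar x+t_nv_n)/t_n\le\exc(H(v_n),C)+\epsilon\|v_n\|$ for large $n$.
Therefore
\begin{equation}\label{eq:pre}
  \limsup_{n\to\infty}\frac{\nu(\bar x+t_nv_n)}{t_n}
  \le\limsup_{n\to\infty}\exc(H(v_n),C).
\end{equation}
The mapping $H$ is \emph{Lipschitz} if there is $L$ with
$\exc(H(v),H(w))\le L\|v-w\|$ for all $v,w$.

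The mapping $f$ is \emph{$B$-differentiable} at $\bar x$ if
$f(\bar x+w)=f(\bar x)+\DB{w}+o(\|w\|)$, where $\DB{\cdot}$ is continuous and
positively homogeneous. Fr\'echet differentiability is the case in which
$\DB{\cdot}=\Df$ is linear. For every bounded sequence $(w_n)$,
$B$-differentiability gives
\begin{equation}\label{eq:B}
  \eta_n:=\Delta_n(w_n)-\DB{w_n}\longrightarrow0.
\end{equation}

\begin{theorem}[Euler--Lagrange condition]\label{t:EL}
Assume {\rm(A)}, and suppose that:
\begin{itemize}
\item[(i)] $f$ is $B$-differentiable at $\bar x$;
\item[(ii)] $H$ is an outer prederivative of $G$ at $\bar x$.
\end{itemize}
Then
\begin{equation}\label{eq:EL1}
  \DB{v}\notin-\inte K,\qquad\forall v\in H^{+1}(C)\cap\IwS.
\end{equation}
Put $D=H^{+1}(C)\cap\TS$, and suppose further that:
\begin{itemize}
\item[(iii)] $H$ is Lipschitz;
\item[(iv)] $\DB{\cdot}$ is $K$-convexlike on $D$, that is, $\DB{D}+K$ is
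convex.
\end{itemize}
Then there is $y^*\in K^\oplus\setminus\{0\}$ with
\begin{equation}\label{eq:EL2}
  \langle y^*,\DB{v}\rangle\ge0,\qquad\forall v\in D.
\end{equation}
If $f$ is Fr\'echet differentiable at $\bar x$, this reads
$-\Df^*y^*\in D^\ominus$.
\end{theorem}

\begin{proof}
Let $v\in H^{+1}(C)\cap\IwS$ or, under (iii), let $v\in D$. Choose
$t_n\downarrow0$ and $v_n\to v$ with $\bar x+t_nv_n\in S$, taking $v_n=v$ in
the first case. Then $\exc(H(v_n),C)$ is zero in the first case and at most
$L\|v_n-v\|$ in the second. By \eqref{eq:pre}, Lemma \ref{l:dir} applies with
$a=0$ and gives $w_n\to v$ with $\Delta_n(w_n)\in W$. By \eqref{eq:B},
$\Delta_n(w_n)\to\DB{v}$, so $\DB{v}\in W$. This proves \eqref{eq:EL1} and,
under (iii), the inclusion $\DB{D}\subseteq W$. Now (iv) and Remark
\ref{r:sep}(iii) give \eqref{eq:EL2}.
\end{proof}

This is Theorem 4.3 of \cite{U21}, without the hypotheses that $G$ be lower
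semicontinuous and that $H(0)\subseteq C$. To obtain multipliers, Lemma
\ref{l:dir} is also applied to directions that violate the linearized
constraint. One separation then replaces the calculus of dual cones.

\begin{theorem}[Exact multiplier rule]\label{t:mult}
Assume {\rm(A)}, and suppose that:
\begin{itemize}
\item[(i)] $S$ is locally convex around $\bar x$;
\item[(ii)] $f$ is Fr\'echet differentiable at $\bar x$;
\item[(iii)] the fan $H(v)=\conv\{\Lambda_1v,\dots,\Lambda_pv\}$, with
$\Lambda_i:\X\to\Z$ bounded and linear, is an outer prederivative of $G$ at
$\bar x$.
\end{itemize}
Then there are $y^*\in K^\oplus\setminus\{0\}$ and
$z_1^*,\dots,z_p^*\in C^\ominus$ such that
\begin{equation}\label{eq:mult}
  0\in\Df^*y^*+\sum_{i=1}^p\Lambda_i^*z_i^*+\NS.
\end{equation}
\end{theorem}

\begin{proof}
Put $A=\Df$. By scaling an interior point of $K$, choose $d$ with
$\B(d,\|A\|)\subseteq K$. Then $Aw+sd\in K$ whenever $\|w\|\le s$.

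Let $v\in\TS$, with corresponding sequences $(t_n)$ and $(v_n)$, and let
$c_1,\dots,c_p\in C$. Since $\dist(\cdot,C)$ is convex,
\[
  \exc(H(v_n),C)\le\max_i\|\Lambda_iv_n-c_i\|\longrightarrow
  a:=\max_i\|\Lambda_iv-c_i\|.
\]
By \eqref{eq:pre}, Lemma \ref{l:dir} applies with this $a$. With $\eta_n$ as
in \eqref{eq:B}, it gives, for large $n$,
\[
  Av+s_nd+\eta_n=\Delta_n(w_n)+[A(v-w_n)+s_nd]\in W+K\subseteq W.
\]
In the limit, $Av+\frac{a}{\alpha-1}d\in W$. In other words, the following
subsets of $\Y\times\Z^p$ are disjoint:
\begin{align*}
  M&=\{(Av,\Lambda_1v-c_1,\dots,\Lambda_pv-c_p):\ v\in\TS,\ c_i\in C\},\\
  U&=\Big\{(y,z_1,\dots,z_p):\
     y+\frac{\max_i\|z_i\|}{\alpha-1}\,d\in-\inte K\Big\}.
\end{align*}
The set $M$ is convex by (i). The set $U$ is open and invariant under positive
scaling, and it is convex because $\max_i\|z_i\|$ is a norm and $d\in K$. By
Remark \ref{r:sep}(ii), some functional $(y^*,z_1^*,\dots,z_p^*)$ is negative
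on $U$ and nonnegative on $M$. Since $U$ contains $(-\inte K)\times\{0\}$, one
has $y^*\in K^\oplus\setminus\{0\}$. Nonnegativity on $M$ means that
\[
  \Big\langle A^*y^*+\sum_{i=1}^p\Lambda_i^*z_i^*,\,v\Big\rangle
  \ge\sum_{i=1}^p\langle z_i^*,c_i\rangle,
  \qquad\forall v\in\TS,\ \forall c_1,\dots,c_p\in C.
\]
Taking $v=0$ and all but one of the $c_i$ equal to $0$ gives
$z_i^*\in C^\ominus$. Taking all $c_i=0$ gives \eqref{eq:mult}.
\end{proof}

\begin{remark}
(i) Theorem 4.4 of \cite{U21} assumes in addition that $G$ is lower
semicontinuous near $\bar x$ and that
\begin{equation}\label{eq:cq}
  \inte\TS\cap\bigcap_{i=1}^p\inte\Lambda_i^{-1}(C)\ne\varnothing.
\end{equation}
Its conclusion is \eqref{eq:mult} with $\Lambda_i^*z_i^*$ replaced by a limit
$\lim_n\Lambda_i^*z_{i,n}^*$, where $z_{i,n}^*\in C^\ominus$. It follows from
Theorem \ref{t:mult} by taking constant sequences.

(ii) The hypotheses of Theorem \ref{t:mult} do not imply \eqref{eq:cq}. Take
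$S=\R\times\{0\}\subset\R^2$, $K=C=[0,+\infty)$, $f(x)=x_1$,
$G(x)=H(x)=\conv\{x_1,2x_1\}$ and $\bar x=0$. Then \eqref{eq:inc} holds with
$\alpha=2$ and $u=x+(r,0)$, whereas $\inte\TS=\varnothing$.
\end{remark}

In Euclidean spaces, Theorem \ref{t:mult} yields Corollary 4.5 of \cite{U21},
without the Slater-type condition imposed there.

\begin{corollary}[Weak Pareto efficiency]
In Theorem \ref{t:mult}, let $\X=\R^n$, $\Y=\R^m$, $\Z=\R^q$ and $K=\R^m_+$.
Then there are $\lambda\in\R^m_+\setminus\{0\}$ and
$\mu_1,\dots,\mu_p\in C^\ominus$ with
\[
  0\in\Df^\top\lambda+\sum_{i=1}^p\Lambda_i^\top\mu_i+\NS.
\]
The last term is $\{0\}$ when $\bar x\in\inte S$.
\end{corollary}

\begin{proof}
Identify each space with its dual, so that $(\R^m_+)^\oplus=\R^m_+$ and
adjoints become transposes. If $\bar x\in\inte S$, then $\TS=\R^n$.
\end{proof}

\begin{remark}
Lemma \ref{l:step} uses the fact that a single $\delta$ serves for all $x$
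near $\bar x$. This is part of the definition of metric increase in all four
theorems of \cite{U21}. No claim is made here about error bounds under the
weaker slope condition of \cite[Lemma 3.4]{U21}, or under the pointwise
increase property of \cite{U24}.
\end{remark}

\end{document}
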